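# Generic well-posedness for monotone equilibrium problems and for optimization problems with equilibrium constraints: how many parameters are needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K$ be a nonempty bounded closed convex subset of a Banach space $E$. We study equilibrium problems on $K$ whose bifunctions are uniformly continuous, monotone, zero on the diagonal and convex in the second variable. They depend continuously on a parameter in a compact metric space, and data are compared in the uniform metric. If $K$ is weakly compact, all families outside a $\sigma$-porous set are well-posed. Otherwise the well-posed families are nowhere dense. For separable $K$ we determine how many dimensions of the parameter space are used up by the requirement of solvability. This number $\kappa(K)$ equals $\dim E^{**}/E$ when $K$ has nonempty interior. For separable $K$ and bounded continuous objectives, the well-posed optimization problems with equilibrium constraints form a set of second category if and only if $\kappa(K)$ is finite and the parameter space has dimension at least $\kappa(K)$.

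*Keywords:* Equilibrium problems; Equilibrium constraints; Generic well-posedness; Weak compactness; Quasi-reflexive spaces; Covering dimension

## 1. Introduction

A variational problem is well-posed in the sense of Tykhonov when it has exactly one solution and its approximate solutions converge to it. Individual problems often lack this property, so one asks whether most problems have it, in the sense of Baire category. For minimization the answer is positive without any compactness [1–3]. It is also positive for fixed point problems of nonexpansive maps on arbitrary bounded closed convex sets [4]. For problems of monotone type, generic uniqueness is known for zero-sum games [5] and equilibrium problems [6] under compactness assumptions, and for maximal monotone operators in Hilbert space [7]. A special class of bifunctions on complete metric spaces is treated in [8]. In nonreflexive spaces there are isolated pathological examples, such as Wald's game without a value [9] and the operators of [10,11].

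Parameters lead to a second question. Fang, Hu and Huang [12] introduced well-posedness for parametric families of equilibrium problems and for optimization problems with equilibrium constraints (OPEC). They characterized it through approximate solution sets and, for finite dimensional monotone families, through unique solvability. They also deduced well-posedness of an OPEC from that of its entire constraint family. An OPEC, however, needs an equilibrium only at *some* parameter. Even if almost no single problem has a solution, the freedom to choose the parameter might restore well-posedness.

The purpose of this paper is to settle both questions for uniformly continuous monotone bifunctions, convex in the second variable, on a bounded closed convex set $K\subset E$, with a compact parameter space. Well-posed families are generic if $K$ is weakly compact and nowhere dense otherwise (Theorem 4.2). For separable $K$, solvability is a condition of an explicit codimension $\kappa(K)$ (Theorem 4.3), and this determines the generic behavior of OPEC (Theorem 5.1). In particular, if $E$ is separable, $K$ has nonempty interior and the parameter ranges over $[0,1]^m$, then

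$$\text{the well-posed OPECs form a set of second category}\iff \dim E^{**}/E\le m .$$

Thus, on the unit ball of James's space, a typical equilibrium problem does not even have arbitrarily accurate approximate solutions. Yet one real parameter makes OPEC generically well-posed in a nonempty open set of data. On the unit balls of $c_0$, $\ell_1$, $L^1[0,1]$ and $C[0,1]$, no compact parameter space does so. To our knowledge, this connection between parameter dimension and quasi-reflexivity is new.

The proofs use three classical ideas: Gossez's passage to the bidual [13], Krauss's use of skew saddle functions [14], and Wald's game, transported by a sequence of functionals of the kind used by James [15]. The main step is Lemma 3.4. For separable $K$, it turns an approximate solution in $E^{**}\setminus E$ into a certificate of unsolvability for a nearby problem. These certificates can be glued by partitions of unity, which reduces the problem to the study of zeros of maps into $E^{**}/E$.

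## 2. Preliminaries and notations

Throughout, $E$ is a real Banach space, $K\subset E$ is nonempty, bounded, closed and convex, $D>0$ is an upper bound for $\operatorname{diam}K$, and $X$ is a nonempty compact metric space.

Let $\mathcal M$ be the set of uniformly continuous functions $\varphi:K\times K\to\mathbb R$ such that, for all $u,v\in K$,

$$\varphi(u,u)=0,\qquad \varphi(u,v)+\varphi(v,u)\le0,\qquad \varphi(u,\cdot)\text{ is convex}.$$

These functions are bounded, and $\mathcal M$ is a convex cone, complete in the supremum norm. A bifunction is *skew* if $\varphi(u,v)=-\varphi(v,u)$.

A point $u\in K$ is an *$\epsilon$-solution* of $\varphi$ if $\varphi(u,v)\ge-\epsilon$ for all $v\in K$, and a *solution* if this holds with $\epsilon=0$. The *gap*

$$\gamma(\varphi)=\inf_{u\in K}\sup_{v\in K}\,(-\varphi(u,v))\ge0$$

is a 1-Lipschitz function of $\varphi$.

Let $\mathcal H=C(X,\mathcal M)$, with the supremum metric. For $h\in\mathcal H$ we write $h_x$ for its value at $x$ and EP$(x)$ for the equilibrium problem of $h_x$. Put

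$$S(h)=\{x\in X:\gamma(h_x)=0\},$$

$$\Omega_x(\delta,\epsilon)=\{u\in K: u\text{ is an }\epsilon\text{-solution of }h_{x'}\text{ for some }x'\text{ with }d(x,x')\le\delta\}.$$

The set $S(h)$ is compact and contains every parameter at which a solution exists. We set $\operatorname{diam}\emptyset=0$.

**Definition 2.1** ([12]). A sequence $\{u_n\}$ is *approximating* for EP$(x)$ if $u_n$ is an $\epsilon_n$-solution of $h_{x_n}$ for some $x_n\to x$ and $\epsilon_n\to0$. The family $h$ is *well-posed at $x$* if EP$(x)$ has a unique solution and every approximating sequence converges to it in norm. It is *well-posed* if this holds at every $x\in X$.

Let $\mathcal F$ be the Banach space of bounded continuous real functions on $X\times K$. The OPEC with data $(f,h)\in\mathcal F\times\mathcal H$ consists in minimizing $f$ over

$$\Phi(h)=\{(x,u)\in X\times K: u\text{ solves EP}(x)\}.$$

**Definition 2.2** ([12]). The OPEC is *well-posed* if it has a unique solution, and this solution is the limit of every sequence $\{(x_n,u_n)\}$ such that $\limsup f(x_n,u_n)\le\inf_{\Phi(h)}f$ and $u_n$ is an $\epsilon_n$-solution of $h_{x_n}$ with $\epsilon_n\to0$.

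We call the OPEC *strongly infeasible* if $S(h)=\emptyset$. By compactness of $X$, this means that for some $\epsilon>0$ no $h_x$ has an $\epsilon$-solution.

Let $K^{**}$ be the weak* closure of $K$ in $E^{**}$. It is convex and weak* compact, its diameter is at most $D$, and $K^{**}\cap E=K$. Unless weak* is specified, $K^{**}$ carries the norm topology. Let $\pi:E^{**}\to E^{**}/E$ be the quotient map, and put

$$Q=\pi(K^{**}),\qquad V=\operatorname{span}Q .$$

**Definition 2.3.** If $V$ is finite dimensional and $0$ is an interior point of $Q$ in $V$, set $\kappa=\kappa(K)=\dim V$. In all other cases set $\kappa=\infty$.

**Remark 2.1.** We have $\kappa=0$ exactly when $K$ is weakly compact. If $K$ has nonempty interior, then $Q$ is a neighborhood of $0$ in $E^{**}/E$, so $\kappa=\dim E^{**}/E$. Every positive integer occurs, as the finite powers of James's space [16] show.

If $1\le\kappa<\infty$, we fix a $\kappa$-simplex $\Delta\subset Q$ with $0$ in its interior. Lifting its vertices gives an affine map

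$$\sigma:\Delta\to K^{**},\qquad \pi\circ\sigma=\mathrm{id}_\Delta. \tag{1}$$

A subset of a metric space is *porous* if, for some $\alpha>0$, every ball of radius $r\le1$ contains a ball of radius $\alpha r$ that misses the set. It is *$\sigma$-porous* if it is a countable union of porous sets. For a metric space, $\dim$ denotes covering dimension, with $\dim\emptyset=-1$.

We shall use the following known results.

**Lemma 2.1** ([17]). *If $K$ is compact, every $\varphi\in\mathcal M$ has a solution.*

**Lemma 2.2** (see [18, Sections 2.3 and 2.8]). *Let $G$ be a proper lower semicontinuous convex function on $E$, and let $G^{**}$ be its biconjugate on $E^{**}$. Then $G^{**}$ is convex and weak\* lower semicontinuous, agrees with $G$ on $E$, and $G^{**}(z)$ is the lower limit of $G(u)$ as $u\in E$ tends weak\* to $z$. If $G_1$ is a finite continuous convex function on $E$ and $T$ is a bounded operator from a Banach space into $E$, then*

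$$(G+G_1)^{**}=G^{**}+G_1^{**},\qquad (G_1\circ T)^{**}=G_1^{**}\circ T^{**}.$$

The two identities follow by conjugating the usual formulas for $(G+G_1)^*$ and $(G_1\circ T)^*$.

**Lemma 2.3** (see [19, Chapters III and VI]). *Let $Z$ be a compact metric space and $k\ge1$ an integer.*

(i) *$\dim Z<k$ if and only if every continuous map $Z\to\mathbb R^k$ is a uniform limit of continuous maps without zeros.*

(ii) *If $k\le m=\dim Z<\infty$, there are closed sets $Z_1,Z_2,\dots$ of dimension less than $k$ such that $\dim(Z\setminus\bigcup_iZ_i)\le m-k$.*

**Lemma 2.4** ([20]). *An upper semicontinuous map from a Baire space to the nonempty compact subsets of a metric space is continuous at every point of a dense $G_\delta$ set.*

## 3. Solutions in the bidual

Let $g:K\to\mathbb R$ be convex and uniformly continuous. Extend it by $+\infty$, and let $\bar g$ be the restriction of its biconjugate to $K^{**}$. The functions

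$$g_L(u)=\inf_{w\in K}\{g(w)+L\|u-w\|\},\qquad u\in E, \tag{2}$$

are convex and $L$-Lipschitz. On $K$ they increase uniformly to $g$ as $L\to\infty$, at a rate depending only on a bound and a modulus of continuity for $g$.

By Lemma 2.2, if $G$ is convex and Lipschitz on $E$, then $\overline{G|_K}=G^{**}$ on $K^{**}$, and $G^{**}$ has the same Lipschitz constant. The operation $g\mapsto\bar g$ preserves order and commutes with adding constants, so it is nonexpansive for the supremum norm. Approximation by (2) now shows that it is additive and positively homogeneous, and that $\bar g$ is finite and uniformly continuous.

For $\varphi\in\mathcal M$ and $z\in K^{**}$ define

$$\bar\varphi(u,z)=\overline{\varphi(u,\cdot)}(z),\qquad \Gamma(\varphi,z)=\sup_{u\in K}\bar\varphi(u,z).$$

Then $\Gamma$ is convex in $z$, sublinear and 1-Lipschitz in $\varphi$, and jointly continuous. Every compact set $\mathcal C\subset\mathcal M$ admits a nondecreasing modulus $\omega$, with $\omega(0+)=0$, such that for $\varphi\in\mathcal C$

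$$|\varphi(u,v)-\varphi(u',v)|\le\omega(\|u-u'\|),\qquad |\Gamma(\varphi,z)-\Gamma(\varphi,z')|\le\omega(\|z-z'\|). \tag{3}$$

For $u,v\in K$, $0<s<1$ and $u_s=(1-s)u+sv$, convexity gives

$$0\le(1-s)\varphi(u_s,u)+s\varphi(u_s,v). \tag{4}$$

**Lemma 3.1.** *Let $\varphi\in\mathcal M$.*

(i) *If $\Gamma(\varphi,z)<0$, then $\gamma(\varphi)>0$ and $z\notin K$.*

(ii) *If $\inf_{u\in K}\Gamma(\varphi,u)\le0$, then $\gamma(\varphi)=0$. Every $u\in K$ with $\Gamma(\varphi,u)\le0$ is a solution.*

(iii) *There is $z\in K^{**}$ with $\Gamma(\varphi,z)\le0$.*

(iv) *For $h\in\mathcal H$ and $\delta>0$ there is a continuous map $z:X\to K^{**}$, with range in a finite dimensional subspace, such that $\Gamma(h_x,z(x))<\delta$ for all $x$.*

**Proof.** (i) For every $u\in K$ we have $\inf_v\varphi(u,v)\le\bar\varphi(u,z)\le\Gamma(\varphi,z)$. Hence $\gamma(\varphi)\ge-\Gamma(\varphi,z)$. Also $\Gamma(\varphi,u)\ge\varphi(u,u)=0$ for $u\in K$.

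(ii) If $\Gamma(\varphi,u)\le\epsilon$, then (3) and (4) give $\varphi(u,v)\ge-\epsilon/s-\omega(sD)$ for all $v\in K$ and $s\in(0,1)$. Both assertions follow.

(iii) For a finite set $F\subset K$, Lemma 2.1 on $\operatorname{conv}F$ and monotonicity give $u\in K$ with $\varphi(a,u)\le0$ for all $a\in F$. So the weak* compact sets $\{z\in K^{**}:\bar\varphi(a,z)\le0\}$, $a\in K$, have the finite intersection property.

(iv) By (iii), finitely many open sets $\{x:\Gamma(h_x,z_i)<\delta\}$ cover $X$. Take a subordinate partition of unity $\{\alpha_i\}$ and put $z(x)=\sum_i\alpha_i(x)z_i$. □

The next lemma is a Lipschitz version of the representation of monotone operators by skew saddle functions [14].

**Lemma 3.2.** *Let $\{(a_i,g_i)\}$ be a nonempty family, where each $a_i$ belongs to a normed space $Y$ and each $g_i:Y\to\mathbb R$ is convex and $L$-Lipschitz. Assume that $g_i(a_j)+g_j(a_i)\le0$ for all $i,j$. Then there is a skew function $\Psi:Y\times Y\to\mathbb R$, convex in the second variable and $L$-Lipschitz in each variable, such that $\Psi(a_i,\cdot)\ge g_i$ for all $i$.*

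**Proof.** For a finitely supported probability vector $\lambda$ put $a_\lambda=\sum\lambda_ia_i$ and $g_\lambda=\sum\lambda_ig_i$. Define

$$P(u,v)=\sup_\lambda\{g_\lambda(v)-L\|u-a_\lambda\|\}.$$

For any $\lambda,\mu$, the Lipschitz condition and convexity give

$$g_\lambda(v)-L\|u-a_\lambda\|+g_\mu(u)-L\|v-a_\mu\|\le g_\lambda(a_\mu)+g_\mu(a_\lambda)\le0.$$

Thus $P$ is finite and $P(u,v)+P(v,u)\le0$. It is $L$-Lipschitz in each variable and convex in $v$. It is concave in $u$, because the expression in braces is jointly concave in $(\lambda,u)$.

Put $\Psi(u,v)=\frac12(P(u,v)-P(v,u))$. This function has the stated regularity, and $\Psi(a_i,\cdot)\ge P(a_i,\cdot)\ge g_i$. □

Call $z\in K^{**}$ *separably supported* if it lies in the weak* closure of a separable subspace of $E$. When $K$ is separable, every point of $K^{**}$ is separably supported.

**Lemma 3.3.** *Let $z\in K^{**}$ be separably supported, with $d(z,E)\ge\rho>0$. Then there is a skew $\beta\in\mathcal M$ such that*

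$$\|\beta\|\le4D/\rho,\qquad \Gamma(\beta,z)\le-1/2 .$$

**Proof.** In $\ell_\infty$ let $s_n=e_1+\dots+e_n$ and $g_n(w)=\frac12-w_n$. The pairs $(s_n,g_n)$ satisfy Lemma 3.2 with $L=1$. Let $\Psi$ be the resulting function. For $w\in c_0$, let $G_w$ be the restriction of $\Psi(w,\cdot)$ to $c_0$. We have $G_w(s_n)\le w_n-\frac12$, and $s_n$ converges weak* in $c_0^{**}$ to $\mathbf 1=(1,1,\dots)$. Therefore

$$G_w^{**}(\mathbf 1)\le-1/2. \tag{5}$$

Let $Y\subset E$ be a separable closed subspace whose weak* closure, identified with $Y^{**}$, contains $z$. Choose increasing finite dimensional subspaces $Y_n$ with dense union in $Y$. The norm of $z$ on the annihilator of $Y_n$ equals $d(z,Y_n)\ge\rho$. Hence there are $\xi_n\in E^*$ vanishing on $Y_n$, with $\langle z,\xi_n\rangle=1$ and $\|\xi_n\|\le2/\rho$.

Define $T:E\to\ell_\infty$ by $Tu=(\xi_n(u))_n$. Its restriction $T_0$ to $Y$ maps into $c_0$, and $T_0^{**}z=\mathbf 1$. On $E\times E$ put

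$$\beta(u,v)=\Psi(Tu,Tv)+\tfrac2\rho\,\big(d(v,Y)-d(u,Y)\big).$$

The restriction of $\beta$ to $K\times K$ is skew, belongs to $\mathcal M$, and has norm at most $4D/\rho$.

Fix $u\in K$ and $y\in Y$. By (5) and Lemma 2.2, there is a net $v_\alpha\in Y$ converging weak* to $z$ with $\limsup\Psi(Ty,Tv_\alpha)\le-\frac12$. Consequently

$$\bar\beta(u,z)=\beta(u,\cdot)^{**}(z)\le\liminf\beta(u,v_\alpha)\le-\tfrac12+\tfrac2\rho\big(\|u-y\|-d(u,Y)\big).$$

Take the infimum over $y$ and then the supremum over $u$. □

The bound on $\|\beta\|$ deteriorates as $z$ approaches $E$. The point of the following lemma is that its tolerance $\delta$ does not depend on $d(z,E)$.

**Lemma 3.4.** *Let $\mathcal C\subset\mathcal M$ be compact and $\eta>0$. There is $\delta>0$ with the following property. If $\varphi\in\mathcal C$, if $z\in K^{**}\setminus K$ is separably supported, and if $\Gamma(\varphi,z)\le\delta$, then some $\varphi'\in\mathcal M$ satisfies*

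$$\|\varphi'-\varphi\|<\eta,\qquad\Gamma(\varphi',z)<0 .$$

**Proof.** Let $M$ bound the norms of the members of $\mathcal C$, and let $\omega$ be as in (3). Choose successively $s\in(0,\frac12)$ and $\theta,\rho,\delta>0$ with

$$\omega(sD)+2sM<\frac\eta2,\qquad \frac{3\theta}s<\frac\eta2,\qquad \omega(2\rho)\le\theta,\qquad \delta<\min\Big\{\theta,\frac{\eta\rho}{16D}\Big\}.$$

If $d(z,E)\ge\rho$, take $\beta$ from Lemma 3.3 and put $\varphi'=\varphi+4\delta\beta$. Then $\|\varphi'-\varphi\|<\eta$ and $\Gamma(\varphi',z)\le-\delta$.

Otherwise choose $y\in E$ with $\|z-y\|<\rho$. For $g=\|\cdot-y\|$ on $K$ we have $\bar g(z)=\|z-y\|$. By the lower limit formula in Lemma 2.2, $z$ lies in the weak* closure of

$$C=\{c\in K:\|c-y\|<\rho\}.$$

Every $c\in C$ is within $2\rho$ of $z$. Thus

$$\varphi(a,c)\le\Gamma(\varphi,c)\le2\theta,\qquad a\in K,\ c\in C. \tag{6}$$

By (2), there are convex functions $g_a$ on $E$, for $a\in K$, with a common Lipschitz constant and with

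$$\varphi(a,\cdot)-3\theta\le g_a\le\varphi(a,\cdot)-2\theta\quad\text{on }K .$$

By monotonicity and (6), Lemma 3.2 applies to the family consisting of all pairs $(a,g_a)$, $a\in K$, and all pairs $(c,0)$, $c\in C$. It gives a skew Lipschitz function $\Psi$ such that

$$\Psi\ge\varphi-3\theta\ \text{ on }K\times K,\qquad \Psi\le0\ \text{ on }K\times C. \tag{7}$$

With $u_s=(1-s)u+sv$, define

$$\varphi_1(u,v)=\max\{\varphi(u,v)-3\theta,\ s^{-1}\Psi(u,u_s)\}.$$

This function is uniformly continuous, convex in $v$, and zero on the diagonal. Since $\Psi(u,u_s)\le s\Psi(u,v)$, we have $\varphi_1\le\Psi$. Hence $\varphi_1$ is monotone, and $\varphi_1\in\mathcal M$. By skewness, (7) and (4),

$$\frac{\Psi(u,u_s)}s\le\frac{3\theta-\varphi(u_s,u)}s\le\frac{3\theta}s+\frac{\varphi(u_s,v)}{1-s}\le\varphi(u,v)+\frac{3\theta}s+\omega(sD)+2sM .$$

Together with $\varphi_1\ge\varphi-3\theta$, this gives $\|\varphi_1-\varphi\|<\eta$.

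Since $\varphi_1\le0$ on $K\times C$, weak* lower semicontinuity yields $\Gamma(\varphi_1,z)\le0$. Finally $d(z,E)>0$, so Lemma 3.3 gives $\beta\in\mathcal M$ with $\Gamma(\beta,z)<0$. Take $\varphi'=\varphi_1+t\beta$ with $t>0$ small. □

## 4. Generic well-posedness for equilibrium problems

Let $\mathcal R$ be the set of those $h\in\mathcal H$ for which

$$\sup_{x\in X}\operatorname{diam}\Omega_x(\delta,\epsilon)\to0\quad\text{as }(\delta,\epsilon)\to(0,0).$$

This is a uniform version of the diameter condition in [12, Theorem 3.1], with empty sets allowed. Our first theorem says that, for a typical family, a positive gap is the only obstacle to well-posedness.

**Theorem 4.1.** *Let $K$ be separable or weakly compact. Then $\mathcal H\setminus\mathcal R$ is $\sigma$-porous. For $h\in\mathcal R$, every approximating sequence for EP$(x)$ converges to a solution, and $h$ is well-posed at $x$ if and only if $x\in S(h)$.*

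**Proof.** Fix $\rho>0$ and put $C_\rho=\max\{D,16D^2/\rho\}$. We claim that for each $z\in K^{**}$ there is $\psi\in\mathcal M$ with $\|\psi\|\le C_\rho$ and

$$\bar\psi(u,z)\le\rho-\|u-z\|,\qquad u\in K. \tag{8}$$

If $\|z-y\|<\rho/2$ for some $y\in E$, take $\psi(u,v)=\|v-y\|-\|u-y\|$. Otherwise $K$ is not weakly compact, so it is separable. Then take $\psi=2D\beta$, where $\beta$ is given by Lemma 3.3 for $\rho/2$.

Now let $h\in\mathcal H$ and $r>0$. By Lemma 3.1(iv), choose a continuous map $z$ with $\Gamma(h_x,z(x))<r\rho$. Inequality (8), with $2\rho$ in place of $\rho$, survives small changes of $z$, uniformly in $u$. A finite partition of unity therefore gives $\psi\in\mathcal H$ with $\|\psi\|\le C_\rho$ and

$$\bar\psi_x(u,z(x))\le2\rho-\|u-z(x)\|,\qquad x\in X,\ u\in K.$$

Let $h'\in\mathcal H$ satisfy $\|h'-(h+r\psi)\|\le r\rho$, and let $u$ be a $2r\rho$-solution of $h'_x$. Then

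$$-2r\rho\le\overline{h'_x}(u,z(x))\le2r\rho+r\big(2\rho-\|u-z(x)\|\big),$$

so $\|u-z(x)\|\le6\rho$. Since $x\mapsto h'_x$ is uniformly continuous, there is $\delta>0$ such that the sets $\Omega_x(\delta,r\rho)$ of $h'$ all have diameter at most $12\rho$.

Thus the ball of radius $r(C_\rho+\rho)$ about $h$ contains a ball of radius $r\rho$ on which $\inf_{\delta,\epsilon>0}\sup_x\operatorname{diam}\Omega_x(\delta,\epsilon)\le12\rho$. The families violating this inequality form a porous set. Taking $\rho=1/n$ proves the first assertion.

Let $h\in\mathcal R$. An approximating sequence for EP$(x)$ eventually lies in each $\Omega_x(\delta,\epsilon)$ with $\delta,\epsilon>0$, so it is Cauchy. Its limit solves EP$(x)$ by continuity, and the diameter condition makes the solution unique. If $x\in S(h)$, an approximating sequence exists. If $x\notin S(h)$, there is no solution. □

We next show that solvability can be removed from any closed parameter set of small dimension.

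**Lemma 4.1.** *Let $X_0\subset X$ be nonempty and closed. Assume one of the following:*

(a) *$K$ is separable, and either $\kappa=\infty$ or $\dim X_0<\kappa$;*

(b) *$K$ is not weakly compact and $X_0$ is a single point.*

*Then $\{h\in\mathcal H:S(h)\cap X_0=\emptyset\}$ is open and dense.*

**Proof.** The set is open because $h\mapsto\min_{x\in X_0}\gamma(h_x)$ is continuous.

For density, fix $h$ outside the set and $\eta>0$. Take $\delta$ from Lemma 3.4 for $\mathcal C=\{h_x:x\in X\}$, and choose $t\in(0,1)$ with $\omega(tD)\le\delta/2$. We construct continuous maps $z,w:X_0\to K^{**}$ such that $\Gamma(h_x,z(x))<\delta/2$ and

$$z'(x)=(1-t)z(x)+tw(x)$$

is separably supported and lies outside $K$ for every $x\in X_0$.

Under (a), take $z$ from Lemma 3.1(iv). We need $\pi z'(x)\ne0$, and there are three cases.

1. If $V$ is infinite dimensional, take a constant $w$ with $\pi w\notin\operatorname{span}\pi z(X_0)$.
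2. If $V$ is finite dimensional and $0$ is a boundary point of $Q$ in $V$, there is a nonzero linear functional $\ell$ on $V$ with $\ell\ge0$ on $Q$. Take a constant $w$ with $\ell(\pi w)>0$.
3. If $\dim X_0<\kappa<\infty$, Lemma 2.3(i) gives a continuous $p:X_0\to\Delta$ such that $(1-t)\pi z+tp$ has no zero. Take $w=\sigma\circ p$, with $\sigma$ as in (1).

Under (b), write $X_0=\{x_0\}$. Since $\gamma(h_{x_0})=0$, monotonicity gives a point $z\in K$ with $\Gamma(h_{x_0},z)<\delta/2$. By the Eberlein–Šmulian theorem, some sequence in $K$ has no weak cluster point in $E$. Let $w$ be one of its weak* cluster points in $E^{**}$. Then $z'$ is separably supported and $z'\notin E$.

In all cases $\Gamma(h_x,z'(x))\le\delta$ by (3). For each $a\in X_0$, Lemma 3.4 gives $\varphi^a\in\mathcal M$ with $\|\varphi^a-h_a\|<\eta$ and $\Gamma(\varphi^a,z'(a))<0$. Choose an open neighborhood $U_a$ of $a$ in $X$ such that

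$$\|\varphi^a-h_x\|<\eta\ \text{ on }U_a,\qquad\Gamma(\varphi^a,z'(x))<0\ \text{ on }U_a\cap X_0 .$$

Let $\alpha_0,\dots,\alpha_N$ be a partition of unity subordinate to a finite cover $X\setminus X_0,U_{a_1},\dots,U_{a_N}$ of $X$. Put

$$h'_x=\alpha_0(x)h_x+\sum_{i=1}^N\alpha_i(x)\varphi^{a_i}.$$

Then $\|h'-h\|\le\eta$, and sublinearity gives $\Gamma(h'_x,z'(x))<0$ on $X_0$. By Lemma 3.1(i), $S(h')\cap X_0=\emptyset$. □

This yields a zero–one law, which needs no separability.

**Theorem 4.2.**

(i) *If $K$ is weakly compact, all families outside a $\sigma$-porous subset of $\mathcal H$ are well-posed.*

(ii) *If $K$ is not weakly compact, then for each $x_0\in X$ the families with $\gamma(h_{x_0})>0$ form an open dense set. In particular, the well-posed families are nowhere dense.*

**Proof.** If $K$ is weakly compact, then $K^{**}=K$, and Lemma 3.1(ii),(iii) give $S(h)=X$ for every $h$. Now apply Theorem 4.1. Part (ii) is Lemma 4.1(b). □

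In the opposite direction, a parameter space of sufficiently large dimension carries families whose approximate solvability survives every small perturbation.

**Lemma 4.2.** *Let $K$ be separable with $\kappa<\infty$, and let $j\ge0$ be an integer with $\dim X\ge\kappa+j$. Then $\dim S(h)\ge j$ for all $h$ in some nonempty open subset of $\mathcal H$.*

**Proof.** If $\kappa=0$, then $S(h)=X$ for all $h$. Assume $\kappa\ge1$, and give $V\times\mathbb R^j$ the maximum norm. By Lemma 2.3(i), there are a continuous map $(p,q):X\to V\times\mathbb R^j$ and $b>0$ such that

$$\text{every continuous map at uniform distance at most }3b\text{ from }(p,q)\text{ has a zero.} \tag{9}$$

After scaling we may assume $p(X)\subset\Delta$. Put $z^0=\sigma\circ p$ and $X_1=\{x:\|p(x)\|\ge b\}$. Since $X_1$ is compact, the set

$$\mathcal U=\{h\in\mathcal H:\Gamma(h_x,z^0(x))<0\text{ for all }x\in X_1\}$$

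is open. It is also nonempty. Indeed, $z^0(x)\notin E$ on $X_1$, so by Lemma 3.3 finitely many open sets $\{x:\Gamma(\beta_i,z^0(x))<0\}$ cover $X_1$. Choose continuous functions $\alpha_i\ge0$ on $X$, supported in these sets, with positive sum on $X_1$. Then $\sum_i\alpha_i\beta_i\in\mathcal U$.

Let $h\in\mathcal U$ and suppose that $\dim S(h)<j$. There is a continuous $q':X\to\mathbb R^j$, within $3b$ of $q$, with no zero on $S(h)$. For $j\ge1$ this follows from Lemma 2.3(i) and Tietze's theorem. For $j=0$ the set $S(h)$ is empty, and we take $q'=q$.

Choose a continuous $\lambda:X\to[0,1]$ equal to $0$ where $\|p\|\le b$ and to $1$ where $\|p\|\ge2b$. Choose $\tau>0$ such that all elements of $\tau Q$ have norm at most $b$. Given $\epsilon>0$, take $z$ from Lemma 3.1(iv) with $\Gamma(h_x,z(x))<\epsilon$, and define

$$\zeta=\frac{\lambda z^0+\tau(1-\lambda)z}{\lambda+\tau(1-\lambda)}:X\to K^{**}.$$

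Since $\lambda$ vanishes outside $X_1$, convexity gives $\Gamma(h_x,\zeta(x))<\epsilon$ for all $x$.

The map $\lambda p+\tau(1-\lambda)\pi z$ is within $3b$ of $p$. By (9), it has a common zero $x_\epsilon$ with $q'$. Then $\pi\zeta(x_\epsilon)=0$, so $\zeta(x_\epsilon)\in K$, and

$$\inf_{u\in K}\Gamma(h_{x_\epsilon},u)<\epsilon .$$

Let $x$ be a cluster point of $x_\epsilon$ as $\epsilon\to0$. Then $q'(x)=0$ and $\inf_{u\in K}\Gamma(h_x,u)\le0$. Lemma 3.1(ii) gives $x\in S(h)$, contrary to the choice of $q'$. □

We can now say precisely in what sense solvability has codimension $\kappa$.

**Theorem 4.3.** *Let $K$ be separable and $m=\dim X<\infty$.*

(i) *If $m<\kappa$, then $S(h)=\emptyset$ for all $h$ in an open dense subset of $\mathcal H$.*

(ii) *If $m\ge\kappa$, then $\dim S(h)\le m-\kappa$ on a residual subset of $\mathcal H$, and $\dim S(h)\ge m-\kappa$ on a nonempty open subset.*

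*For all $h$ outside a $\sigma$-porous set, $S(h)$ is exactly the set of parameters at which $h$ is well-posed.*

**Proof.** Part (i) is Lemma 4.1 with $X_0=X$. The lower bound in (ii) is Lemma 4.2, and the upper bound is trivial if $\kappa=0$.

If $\kappa\ge1$, Lemma 2.3(ii) gives closed sets $Z_i\subset X$ of dimension less than $\kappa$ whose union has a complement of dimension at most $m-\kappa$. By Lemma 4.1, the families for which $S(h)$ misses every $Z_i$ form a residual set. The last assertion is Theorem 4.1. □

The same certificates determine the homotopy type of the set of problems with positive gap.

**Theorem 4.4.** *Let $K$ be separable. Then $\mathcal M_+=\{\varphi\in\mathcal M:\gamma(\varphi)>0\}$ is homotopy equivalent to $K^{**}\setminus K$. If $K$ also has nonempty interior, then $\mathcal M_+$ is homotopy equivalent to the unit sphere of $E^{**}/E$.*

**Proof.** Call $\varphi$ and $z$ *related* if $\Gamma(\varphi,z)<0$. This relation is open and has convex sections in both variables. By Lemma 3.1(i) it is contained in $\mathcal M_+\times(K^{**}\setminus K)$. By Lemma 3.3, every $z\in K^{**}\setminus K$ is related to some $\varphi$.

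Conversely, let $\varphi\in\mathcal M_+$. By Lemma 3.1(ii), $c=\inf_{u\in K}\Gamma(\varphi,u)>0$. Formula (2) and Lemma 3.2 give a skew Lipschitz function $\Psi$, convex in the second variable, with $\Psi\ge\varphi-c/4$ on $K\times K$. For a nonempty finite set $F\subset K$, the minimax theorem for concave–convex functions with one compact factor [21] yields

$$\sup_{v\in K}\min_{u\in\operatorname{conv}F}\Psi(v,u)=\min_{u\in\operatorname{conv}F}\sup_{v\in K}\Psi(v,u)\ge3c/4 .$$

Choose $v\in K$ with $\Psi(v,a)\ge c/2$ for all $a\in F$. Then $\varphi(a,v)\le-c/4$ for $a\in F$. By weak* compactness, some $z\in K^{**}$ satisfies $\Gamma(\varphi,z)\le-c/4$.

Locally finite partitions of unity now give continuous maps $A:\mathcal M_+\to K^{**}\setminus K$ and $B:K^{**}\setminus K\to\mathcal M_+$ such that $\varphi$ is related to $A\varphi$ and $Bz$ is related to $z$. Both $\varphi$ and $BA\varphi$ are related to $A\varphi$, so the segment between them lies in $\mathcal M_+$. Likewise the segment between $z$ and $ABz$ lies in $K^{**}\setminus K$. Hence $A$ and $B$ are homotopy inverses.

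Finally, let $y$ be an interior point of $K$. By the Bartle–Graves theorem, $\pi$ has a bounded continuous right inverse $\sigma_0$ on the unit sphere of $E^{**}/E$. For small $t>0$, the map $\xi\mapsto y+t\sigma_0(\xi)$ takes its values in $K^{**}\setminus K$. Segments again show that it is a homotopy inverse of $z\mapsto\pi z/\|\pi z\|$. □

**Remark 4.1.** The results of this section remain true if $\mathcal M$ is replaced by the cone of its skew members. All bifunctions constructed above are then skew except $\varphi_1$ in Lemma 3.4. There one takes $\varphi_1=\Psi$, since (7) and skewness give $\|\Psi-\varphi\|\le3\theta$. A skew $\varphi$ is the payoff of a symmetric zero-sum game with lower value $-\gamma(\varphi)$ and upper value $\gamma(\varphi)$. So, if $K$ is not weakly compact, an open dense set of the uniformly continuous symmetric concave–convex games on $K$ have no value.

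## 5. Generic well-posedness for optimization problems with equilibrium constraints

We now come to the main theorem. The dimension of $X$ may be infinite.

**Theorem 5.1.** *Let $K$ be separable or weakly compact. For all $(f,h)$ in a residual subset of $\mathcal F\times\mathcal H$, the OPEC is either well-posed or strongly infeasible. Moreover:*

(i) *If $\kappa=0$, the well-posed OPECs form a residual set.*

(ii) *If $1\le\kappa<\infty$ and $\dim X\ge\kappa$, the well-posed OPECs are residual in a nonempty open set, and the strongly infeasible OPECs form another nonempty open set.*

(iii) *If $\kappa=\infty$ or $\dim X<\kappa$, the strongly infeasible OPECs form an open dense set.*

**Proof.** Let $\mathcal N=\{h:S(h)=\emptyset\}$, which is open, and let $\mathcal G$ be the interior of its complement. Then $\mathcal N\cup\mathcal G$ is open and dense. We first show that the well-posed OPECs are residual in $\mathcal F\times\mathcal G$.

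By Theorem 4.1, there is a dense $G_\delta$ subset $\mathcal G_0$ of $\mathcal G$ contained in $\mathcal R$, and $\Phi(h)\ne\emptyset$ for $h\in\mathcal G_0$. Suppose that $h^n\to h\in\mathcal G_0$ and that $u_n$ is an $\epsilon_n$-solution of $h^n_{x_n}$, with $\epsilon_n\to0$. Then $u_n$ is an $(\epsilon_n+\|h^n-h\|)$-solution of $h_{x_n}$. Compactness of $X$ and Theorem 4.1 show that

$$\{(x_n,u_n)\}\text{ has a subsequence converging to a point of }\Phi(h). \tag{10}$$

Hence $\Phi$ is compact-valued and upper semicontinuous on $\mathcal G_0$. By Lemma 2.4, it is continuous on a dense $G_\delta$ subset $\mathcal G_1$ of $\mathcal G_0$.

By Berge's maximum theorem, the solution map $(f,h)\mapsto\operatorname{argmin}_{\Phi(h)}f$ is upper semicontinuous on $\mathcal F\times\mathcal G_1$, with nonempty compact values. For each $k$, the pairs whose solution set has diameter less than $1/k$ therefore form a relatively open set. This set is dense: adding to $f$ a small positive multiple of the distance to one minimizer makes that minimizer unique. So the OPEC has a unique solution on a dense $G_\delta$ subset of $\mathcal F\times\mathcal G_1$, and this subset is residual in $\mathcal F\times\mathcal G$.

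Fix such a pair and a sequence as in Definition 2.2. By (10), each of its subsequences has a further subsequence converging to a feasible point. Continuity of $f$ forces that point to be the unique minimizer. Thus the whole sequence converges, and the OPEC is well-posed. This proves the first assertion.

If $\kappa=0$, then $S(h)=X$ for all $h$, so $\mathcal G=\mathcal H$ and (i) follows. In the remaining cases $K$ is separable. Under (ii), Lemma 4.2 with $j=0$ gives $\mathcal G\ne\emptyset$, while a constant family furnished by Lemma 3.3 belongs to $\mathcal N$. Under (iii), Lemma 4.1 with $X_0=X$ shows that $\mathcal N$ is dense. □

For sets with interior, the theorem becomes a characterization of the underlying space.

**Theorem 5.2.** *Let $E$ be separable, let $K$ have nonempty interior, and let $X=[0,1]^m$ with $m\ge0$. Then the set of well-posed OPECs in $\mathcal F\times\mathcal H$ is*

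(i) *residual if and only if $E$ is reflexive;*

(ii) *of second category if and only if $\dim E^{**}/E\le m$;*

(iii) *nowhere dense if and only if $\dim E^{**}/E>m$.*

**Proof.** Combine Theorem 5.1 with Remark 2.1 and Baire's theorem. □

**Remark 5.1.** Theorems 4.3 and 4.4 of [12] obtain well-posedness of an OPEC from a constraint family that is solvable at every parameter. In case (ii) of Theorem 5.1 such families are nowhere dense, by Theorem 4.2. The generic well-posed OPECs found there arise from a different mechanism: feasibility is forced topologically, although it fails at some parameters.

**Remark 5.2.** Separability is used only to apply Lemma 3.3 at every point of $K^{**}\setminus K$. We do not know whether it can be removed from all the results that assume it. Unbounded sets $K$ and merely hemicontinuous bifunctions, both allowed in [12], are not covered here.
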